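# BRAID TYPES OF OPTIMAL COORDINATED MOTIONS OF MULTIPLE AGENTS ON A PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents that must reach given destinations in the plane with the least weighted energy while staying at distance at least $R$ from one another. Hu, Prandini, and Sastry classified the conflict-free maneuvers by the infinite pure braid group, and showed that for two agents the optimum is found by comparing two types. We reduce the classification to a finite one for optimal maneuvers of any number of agents. Whatever the starting and destination positions, the braid of an optimal maneuver has word length $O(n^5\kappa\log^3\kappa)$, where $1/\kappa$ is the smallest normalized priority. If the starting positions, and likewise the destinations, are at least $Cn^3R$ apart, then for arbitrary priorities the optimum lies in an explicit list of at most $2^{n(n-1)/2}$ types. The number of braids that are optimal for some such encounter and some priorities is $2^{\Theta(n^2)}$. Without the separation assumption, there are encounters with equal priorities in which every optimal maneuver makes two agents circle each other $\Omega(n)$ times.

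**Key words.** cooperative motion planning, braids, global optimality, convex optimization.

**AMS subject classifications.** 49K30, 93C85, 20F36.

**1. Introduction.** This paper is concerned with the homotopy types that an optimal coordinated motion can have. Several agents travel on a plane between prescribed positions, and no two of them may come closer than a distance $R$. Each agent is charged the energy of its motion multiplied by its priority, and the total charge is to be minimized. The problem arises in air traffic control and in the coordination of mobile robots. Since a continuous conflict-free deformation cannot change the way the agents wind around each other, a global solution requires knowing which windings have to be examined.

Hu, Prandini, and Sastry ([10]) proved that the types of conflict-free maneuvers correspond to the elements of the pure braid group (their Theorem 2.5). For two agents they showed that the optimum belongs to one of two *fundamental* types, and they constructed it (their Theorem 3.6). For more agents they observed that pairwise turning angles do not determine the type, so the natural count $2^{n(n-1)/2}$ fails for general maneuvers. They left open how to exhaust the types that may be optimal (their Remark 7).

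Later exact solutions also concern two agents: for total path length ([14]), in higher dimensions ([4]), and for squared acceleration ([12]). For more agents, the conjugate points of a rotating formation are known ([11]). There are planners that enumerate homotopy classes ([2, 13]) or make one binary choice for each pair ([15, 16]). The closest finiteness theorem that we know is that of Ghrist and LaValle ([9]) on Pareto optima of robots confined to roadmaps. It depends on nonpositive curvature, which fails in the present setting ([10, Section 3.6]). For one fixed encounter, only finitely many types lie below a given energy, but this gives no bound that is uniform over encounters.

We obtain three results.

* For arbitrary encounters, the braid of an optimal maneuver has length polynomial in $n$ and in the reciprocal of the smallest priority. The bound does not depend on the positions or on $R$ (Theorem 3.5).
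* Suppose that the starting positions, and likewise the destinations, are $Cn^3R$ apart. Then the count $2^{n(n-1)/2}$ is a valid upper bound for *optimal* maneuvers, whatever the priorities. With separation $C\varepsilon^{-2}n^3R$, solving one convex program per type gives a conflict-free maneuver that costs no more than the optimum for the distance $(1+\varepsilon)R$ (Theorem 4.3).
* The order $n^2$ in the exponent is attained when positions and priorities are allowed to vary (Theorem 5.5). Without a separation assumption, fundamental types do not suffice (Theorem 5.3).

We do not obtain a closed form for the optimal maneuver when $n\ge3$.

Our approach is to bound the *length* of the deviation from straight-line motion. The energy of this deviation has no uniform bound, because conflicts may occur arbitrarily close to the initial and final times. We therefore compare energies separately on each time scale. The competing maneuvers use familiar devices: spreading the agents apart ([5]), planning them one at a time ([6]), and avoiding the set of conflicting choices ([7]).

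The paper is organized as follows. Section 2 states the problem and relates deviations to braids. Arbitrary encounters are treated in Section 3 and separated ones in Section 4. Section 5 contains the lower bounds, and Section 6 lists open questions. Two longer proofs are given in the appendices.

**2. Conflict-free maneuvers and their braids.** In this section we fix the notation and bound the complexity of a braid by an integral along the maneuver. The letter $C$ denotes positive absolute constants that may change from line to line.

**2.1. Statement of the problem.** We choose units so that the time interval is $[0,1]$ and $R=1$. For quantities attached to single agents, a double index denotes a difference, as in $a_{ij}=a_i-a_j$.

An *encounter* of $n\ge2$ agents consists of $\mathbf a,\mathbf b\in(\mathbb R^2)^n$ with $|a_{ij}|,|b_{ij}|>1$ for $i\ne j$. It is *$L$-separated* if all these distances are at least $L$. A *maneuver* is a curve $\alpha\in H^1([0,1],(\mathbb R^2)^n)$ from $\mathbf a$ to $\mathbf b$. It is *conflict-free* if $|\alpha_{ij}(t)|\ge1$ for all $t$ and all $i\neq j$. Given priorities $\mu_i>0$ with sum $1$, a conflict-free maneuver is *optimal* if it minimizes

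$$J_\mu(\alpha)=\frac12\int_0^1\|\dot\alpha\|_\mu^2\,dt,\qquad \|x\|_\mu^2\triangleq\sum_i\mu_i|x_i|^2 ,$$

among all conflict-free maneuvers. Optimal maneuvers exist by the direct method.

In [10] maneuvers are piecewise $C^2$. A minimizer in that class is also optimal here. Indeed, multiplying a conflict-free maneuver by $1+\delta t(1-t)$ makes all constraints strict, and the result can be approximated in $H^1$ by conflict-free polygonal maneuvers.

Set $v_i=b_i-a_i$ and $\ell_i(t)=a_i+tv_i$. The *deviation* of $\alpha$ is $y=\alpha-\ell$. It vanishes at $t=0,1$, so

$$J_\mu(\alpha)=J_\mu(\ell)+\frac12\int_0^1\|\dot y\|_\mu^2\,dt. \tag{2.1}$$

Two conflict-free maneuvers have the same *type* if one can be deformed into the other through conflict-free maneuvers. By [10, Proposition 2.4 and Theorem 2.5], this holds exactly when there is a deformation during which no two agents coincide.

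**2.2. Turning and word length.** The configurations in which the agents have a given lexicographic order form a convex set. Joining $\mathbf a$ and $\mathbf b$ within these sets to a standard row of points, we associate with a conflict-free $\alpha$ an element $\beta(\alpha)$ of the braid group $\mathbf B_n$. For a fixed encounter, $\beta(\alpha)$ and the type of $\alpha$ determine each other. We write $|\beta|$ for the word length in the Artin generators.

**DEFINITION 2.1** (Turning). *Let $\theta_{ij}$ be a continuous argument of $\alpha_{ij}$. The turning angle of the pair $(i,j)$ is $\theta_{ij}(1)-\theta_{ij}(0)$, and its total turning is $\Theta_{ij}=\int_0^1|\dot\theta_{ij}|\,dt$. A maneuver is fundamental if all its turning angles lie in $(-2\pi,2\pi)$.*

The averaging in (b) below is standard ([1, 8]), and the count in (c) follows [17].

**PROPOSITION 2.2.** *Let $\alpha$ be conflict-free. Then*

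(a) $\Theta_{ij}\le\pi+2\int_0^1|\dot y_{ij}|/|\alpha_{ij}|\,dt$;

(b) $|\beta(\alpha)|\le n(n-1)+\pi^{-1}\sum_{i<j}\Theta_{ij}$.

*Moreover,* (c) *$\mathbf B_n$ has at most $2^{3N+n+1}$ elements of length at most $N$.*

*Proof.* Part (a) is clear if $v_{ij}=0$. Otherwise let $\psi\in[0,\pi]$ be the angle between $\alpha_{ij}$ and $v_{ij}$, so that $|\dot\psi|=|\dot\theta_{ij}|$ almost everywhere. Motion in the direction $v_{ij}$ cannot increase $\psi$, hence $\dot\psi\le|\dot y_{ij}|/|\alpha_{ij}|$. The claim follows from $\int|\dot\psi|=\psi(0)-\psi(1)+2\int[\dot\psi]_+$.

For (b), replace $\alpha$ by a fine polygonal interpolant. This preserves the braid and does not increase $\Theta_{ij}$. The number of times that $\alpha_{ij}$ is parallel to a direction has mean $\Theta_{ij}/\pi$ over all directions. Choose a generic direction for which the sum of these numbers is at most its mean. Rotate $\mathbf a$ through an angle less than $\pi$ so that this direction becomes vertical, perform the rotated maneuver, and rotate back. The result is homotopic to $\alpha$, and each rotation adds at most one crossing per pair. A small perturbation separates simultaneous crossings.

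For (c), choose among the shortest words for an element one whose index sequence $(i_k)$ is lexicographically least. Distant generators commute, so $i_{k+1}\ge i_k-1$, that is, $i_k+k$ is nondecreasing. For length $m$ this leaves at most $2^{2m+n}$ index sequences and $2^m$ choices of exponents. Now sum over $m\le N$. $\square$

**3. Optimal maneuvers for arbitrary encounters.** In view of Proposition 2.2, our task is to bound the length of $y$. We first show how energy bounds on all time scales give such a bound, and then derive the energy bounds.

**3.1. From energy to length.** Write $\bar t=\min(t,1-t)$. For an $H^1$ curve $y$ in a Euclidean space and $0<s\le1/2$, set

$$F(s)=\int_{\bar t\ge s}\|\dot y\|^2dt,\qquad \Lambda(s)=\int_{\bar t\le s}\|\dot y\|\,dt. \tag{3.1}$$

**LEMMA 3.1.** *Let $s_0\le1/4$ and $s_k=2^{-k}s_0$. Suppose that $F(s_k)\le C\Lambda(s_k)^2+D_k^2/s_k$ for all $k\ge0$, with $D_k\ge 0$. Then $\Lambda(2s_0)\le C\sum_kD_k$.*

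*Proof.* By the Cauchy–Schwarz inequality,

$$\Lambda(2s_k)\le\Lambda(s_k)+\sqrt{2s_kF(s_k)}\le(1+C\sqrt{s_k})\Lambda(s_k)+\sqrt2D_k .$$

Iterate, using $\Lambda(s_k)\to0$ and $\prod_k(1+C\sqrt{s_k})\le C$. $\square$

In the rest of this section, $F$ and $\Lambda$ refer to the deviation of a conflict-free maneuver $\alpha$ and to the norm $\|\cdot\|_\mu$.

**3.2. Comparison by spreading.** The cost of abandoning $\alpha$ at a given time depends on how quickly the straight-line velocities would bring the agents together.

**DEFINITION 3.2** (Closing rates). *For $0<t\le1/4$ and $i<j$, the closing rates of $\alpha$ are*

$$f_{ij}^+(t)=\frac{[-\langle v_{ij},\alpha_{ij}(t)\rangle]_+}{|\alpha_{ij}(t)|^2},\qquad f_{ij}^-(t)=\frac{[\langle v_{ij},\alpha_{ij}(1-t)\rangle]_+}{|\alpha_{ij}(1-t)|^2}.$$

*The largest of them is denoted by $U(t)$.*

**PROPOSITION 3.3.** *Let $\alpha$ be optimal and set $P=n^2\log^2n$. Then for $0<s\le1/4$,*

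$$F(s)\le C\Lambda(s)^2+CP\,(1+U(s)).$$

*Proof.* Put $\tau=1/(16+4U(s))$, $\lambda=128(1+\log n)$, $D=4n$, and $p=\alpha(s)$. Let $r_i^1,r_i^2\in\{1,\dots,n\}$ be the ranks of $p_i$ by its first and second coordinates, with ties broken arbitrarily. Set

$$u_i=\lambda(r_i^1,r_i^2),\qquad \rho_{ij}=\min(|r^1_{ij}|,|r^2_{ij}|)\ge1 .$$

Rank differences and coordinate differences never have opposite signs, so

$$\langle u_{ij},p_{ij}\rangle\ge\lambda\rho_{ij}|p_{ij}|,\qquad\sum_{j\ne i}\rho_{ij}^{-1}\le4(1+\log n). \tag{3.2}$$

Define $u_i'$ in the same way from $\alpha(1-s)$.

Take vectors $w_i$ with $|w_i|\le D$. On $[s,1-s]$, replace $y_i$ by the piecewise linear function whose values at

$$s,\quad s+\tau,\quad s+2\tau,\quad 1-s-2\tau,\quad 1-s-\tau,\quad 1-s$$

are, respectively,

$$y_i(s),\quad y_i(s)+u_i,\quad y_i(s)+u_i+w_i,\quad y_i(1-s)+u_i'+w_i,\quad y_i(1-s)+u_i',\quad y_i(1-s).$$

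We show that the $w_i$ can be chosen so that all five legs are conflict-free.

On the first leg the relative position is $p_{ij}+\theta\tau v_{ij}+\theta u_{ij}$, with $0\le\theta\le1$. Its component along $p_{ij}$ is at least $(1-\theta/4)|p_{ij}|+\theta\lambda\ge1$.

On the second leg it is $z+\theta\tau v_{ij}+\theta w_{ij}$, where $z=p_{ij}+\tau v_{ij}+u_{ij}$. The same projection gives $|z+\theta\tau v_{ij}|\ge\lambda\rho_{ij}$. A conflict therefore requires both

$$2D\theta>\lambda\rho_{ij}-1\ge\lambda\rho_{ij}/2\qquad\text{and}\qquad|z/\theta+\tau v_{ij}+w_{ij}|<1/\theta .$$

This confines $w_{ij}$ to a strip of width $8D/(\lambda\rho_{ij})$ around the line $-\tau v_{ij}+\mathbb Rz$.

The last two legs are treated symmetrically. On the middle leg the relative position is $w_{ij}$ plus a fixed affine function of time, so a conflict confines $w_{ij}$ to a strip of width $2$.

Choose $w_1,w_2,\dots$ in turn. By (3.2), the strips forbidden to $w_i$ have total width at most $2n+64D(1+\log n)/\lambda=D$. They cover an area at most $2D^2<\pi D^2$ of the disk of radius $D$, so a choice is always available.

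The vectors $u_i,u_i',w_i$ have squared norms at most $CP$. The middle leg lasts at least $1/4$, and $\|y(s)-y(1-s)\|_\mu\le\Lambda(s)$. Hence the new deviation has $\int_s^{1-s}\|\dot y\|_\mu^2\le CP/\tau+C\Lambda(s)^2$. The result follows from (2.1) and optimality. $\square$

**3.3. Summation over the time scales.** Let $\kappa=1/\min_i\mu_i$, so that $\kappa\ge n$. Put $s_k=2^{-k-2}$, $I_k=[s_k/2,s_k]$, and

$$m_k=s_k\min_{I_k}U,\qquad Z=2\sqrt\kappa\,\Lambda(1/2),\qquad N=n^2\log(2+Z).$$

**PROPOSITION 3.4.** *Every conflict-free maneuver satisfies $\sum_{k\ge0}\sqrt{m_k}\le C(N+\sqrt{NZ})$.*

*Proof.* Since $|\dot y_{ij}|\le2\sqrt\kappa\,\|\dot y\|_\mu$, we have $|y_{ij}|\le Z$. The oscillation of $y_{ij}$ on $I_k$ or on $1-I_k$ is at most $Z_k\triangleq2\sqrt\kappa\,(\Lambda(s_k)-\Lambda(s_k/2))$, and $\sum_kZ_k\le Z$.

Consider one closing rate $f$. By time reversal we may take $f=f_{ij}^+$, and we may assume $v=|v_{ij}|>0$. Let $\xi=\langle\alpha_{ij},v_{ij}\rangle/v$. Then

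$$f\le\frac v{\max(1,|\xi|)},\qquad f=0\ \text{ where }\xi\ge0,\qquad|\xi(t)-\xi(0)-vt|\le Z. \tag{3.3}$$

Put $c_k(f)=\min(1,s_k\max_{I_k}f)$. We claim that

$$\sum_k\sqrt{c_k(f)}\le C\log(2+Z). \tag{3.4}$$

If $|\xi(0)|\le4(Z+1)$, then $c_k\le\min(1,vs_k)$, and $c_k=0$ when $vs_k\ge10(Z+1)$. If $|\xi(0)|>4(Z+1)$, then $c_k\le2vs_k/|\xi(0)|$ when $vs_k\le|\xi(0)|/4$, and $c_k=0$ when $vs_k\ge3|\xi(0)|$. In both cases the sum is bounded by a geometric series plus at most $C\log(2+Z)$ terms not exceeding $1$. This proves (3.4).

Let $N_k$ be the number of closing rates with $c_k(f)=1$. By (3.4), $\sum_kN_k\le CN$. If $N_k=0$, then $\sqrt{m_k}\le\sum_f\sqrt{c_k(f)}$, so these indices contribute at most $CN$ in total.

Suppose that $N_k\ge1$, and put $H=4N_k(2+Z_k)/s_k$. Only the $N_k$ rates just counted can exceed $H$ on $I_k$. By (3.3), $f(t)>H$ implies $v>H$ and $|\xi(t)|<v/H$. Two such times in $I_k$ differ by at most

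$$(2v/H+Z_k)/v\le(2+Z_k)/H .$$

Hence $\{U>H\}$ occupies at most $s_k/4$ of the interval $I_k$, whose length is $s_k/2$. It follows that $m_k\le s_kH$, and so $\sqrt{m_k}\le3N_k+2\sqrt{N_kZ_k}$. Sum over $k$ and apply the Cauchy–Schwarz inequality. $\square$

Combining the last two propositions, we obtain

**THEOREM 3.5** (Finite classification of optimal $n$-maneuvers). *For every encounter and all priorities, every optimal maneuver $\alpha$ satisfies*

$$\int_0^1|\dot y_i|\,dt\le Cn^4\kappa\log^3\kappa,\qquad\Theta_{ij}\le Cn^4\kappa\log^3\kappa,\qquad|\beta(\alpha)|\le Cn^5\kappa\log^3\kappa .$$

*Thus all optimal braids belong to one subset of $\mathbf B_n$ that depends only on $n$ and $\kappa$ and has at most $2^{Cn^5\kappa\log^3\kappa}$ elements.*

*Proof.* Apply Proposition 3.3 at a point of $I_k$ where $U$ is least. Since $F$ is nonincreasing and $\Lambda$ is nondecreasing,

$$F(s_k)\le C\Lambda(s_k)^2+CP(s_k+m_k)/s_k .$$

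Lemma 3.1 and Proposition 3.4 give $Z\le C\sqrt{\kappa P}\,(N+\sqrt{NZ})$. As $Z$ is finite, this implies

$$Z\le C\kappa PN=C\kappa n^4\log^2n\,\log(2+Z).$$

Since $2\le n\le\kappa$, we conclude that $Z\le Cn^4\kappa\log^3\kappa$. This proves the first bound, and the second follows from Proposition 2.2(a).

Disks of radius $1/2$ around the agents do not overlap, so the $k$th nearest neighbor of an agent is at distance at least $\sqrt k/C$. Therefore $\sum_{j\ne i}|\alpha_{ij}|^{-1}\le C\sqrt n$, and

$$\sum_{i<j}\Theta_{ij}\le Cn^2+C\sqrt n\int_0^1\sum_i|\dot y_i|\,dt\le Cn^2+CnZ .$$

Parts (b) and (c) of Proposition 2.2 complete the proof. $\square$

**4. Optimal maneuvers for separated encounters.** When the agents start and finish far apart, a single agent can be rerouted without moving the others. This removes the dependence on the priorities and leads to a much shorter list of types.

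**4.1. Passing windows.** Let $Y=\gamma n$, where $\gamma\ge8$ is the absolute constant of Proposition 4.1 below. Consider an $L$-separated encounter with $L\ge16Y^3$. The *window* of a pair is the possibly empty interval

$$W_{ij}=\{t\in[0,1]:|\ell_{ij}(t)|\le4Y\}.$$

If $t\in W_{ij}$, then $|v_{ij}|\,\bar t\ge L-4Y\ge L/2$. Consequently

$$|W_{ij}|\le8Y/|v_{ij}|\le16Y\bar t/L\qquad\text{for every }t\in W_{ij}. \tag{4.1}$$

Let $F_i$ and $\Lambda_i$ be the functions (3.1) for the planar curve $y_i$.

**PROPOSITION 4.1.** *There is an absolute constant $\gamma\ge8$ such that, for every $16Y^3$-separated encounter and all priorities, every optimal maneuver satisfies*

$$\int_0^1|\dot y_i|\,dt\le Y/4,\qquad sF_i(s)\le Y^2\qquad(1\le i\le n,\ 0<s\le1/2).$$

*Proof.* See Appendix A. $\square$

**4.2. One convex set for each choice of sides.** Call a pair $i<j$ *close* if $\min_{[0,1]}|\ell_{ij}|\le2Y$. A close pair has $v_{ij}\ne0$, and we fix a unit vector $\nu_{ij}$ orthogonal to $v_{ij}$.

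**DEFINITION 4.2** (Cells). *Let $\sigma$ assign a sign $\sigma_{ij}$ to each close pair, and let $0<\rho\le1$. The cell $\mathbf K_\sigma(\rho)$ is the set of maneuvers such that $|y_i(t)|\le Y/2$ for all $i$ and $t$, and*

$$\sigma_{ij}\langle\alpha_{ij}(t),\nu_{ij}\rangle\ge\rho\quad\text{for every close pair and every }t\in W_{ij}.$$

A cell is closed and convex, and it does not depend on the priorities. Its members keep all agents at least $\rho$ apart, because $|\alpha_{ij}|\ge Y$ wherever no side constraint is imposed. By convexity, all conflict-free members of a cell have the same type.

Denote by $J^*(\rho)$ the least $\mu$-energy when the required distance between agents is $\rho$.

**THEOREM 4.3** (Optimal $n$-maneuvers for separated encounters). *Let $0<\varepsilon\le1/2$, and suppose that the encounter is $L$-separated with $L\ge256\gamma^3n^3/\varepsilon^2$. Then the following hold for all priorities.*

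(a) *Every optimal maneuver has $\Theta_{ij}<2\pi$ for all pairs. In particular, it is fundamental.*

(b) *Every optimal maneuver belongs to a cell $\mathbf K_\sigma(1-\varepsilon)$, hence to one of at most $2^{n(n-1)/2}$ types determined by the encounter alone. Two optimal maneuvers with the same turning angles have the same type, even if their priorities differ.*

(c) *The cells $\mathbf K_\sigma(1)$ consist of conflict-free maneuvers, and*

$$J^*(1)\le\min_\sigma\ \min_{\alpha\in\mathbf K_\sigma(1)}J_\mu(\alpha)\le J^*(1+\varepsilon).$$

*Proof.* Let $\alpha$ be optimal for a required distance $\rho\in\{1,1+\varepsilon\}$. After rescaling by $\rho\le2$, Proposition 4.1 shows that each $y_i$ has length at most $Y/2$ and that $sF_i(s)\le4Y^2$. Use this with $s=\min_{W_{ij}}\bar t$. By (4.1) and the Cauchy–Schwarz inequality,

$$\int_{W_{ij}}|\dot y_{ij}|\,dt\le16\sqrt{Y^3/L}\le\varepsilon. \tag{4.2}$$

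Outside $W_{ij}$ we have $|\alpha_{ij}|\ge3Y$. Proposition 2.2(a) therefore gives $\Theta_{ij}\le\pi+2\varepsilon+2/3<2\pi$, which proves (a).

Consider a close pair. At the two ends of $W_{ij}$, the component of $\ell_{ij}$ along $v_{ij}$ has opposite signs and absolute value at least $\sqrt{12}\,Y$. Since $|y_{ij}|\le Y$, there is a time in $W_{ij}$ at which $\alpha_{ij}$ is orthogonal to $v_{ij}$. At that time $|\langle\alpha_{ij},\nu_{ij}\rangle|\ge\rho$. By (4.2), $\langle\alpha_{ij},\nu_{ij}\rangle$ varies by at most $\varepsilon$ on $W_{ij}$. Thus $\alpha\in\mathbf K_\sigma(\rho-\varepsilon)$ for some $\sigma$. The choice $\rho=1+\varepsilon$ proves (c), and the choice $\rho=1$ proves the first assertion of (b).

Finally, for a close pair, $\alpha_{ij}$ starts and ends on opposite sides of the line $\mathbb R\nu_{ij}$. It meets this line only during $W_{ij}$, and so only on the ray selected by $\sigma_{ij}$. Opposite signs give turning angles that differ by $2\pi$. The turning angles therefore determine $\sigma$, and with it the type. $\square$

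REMARK 1. *Each inner minimization in (c) is a strictly convex problem, with a unique solution if the cell is nonempty. Solving these problems and keeping the best result is the $n$-agent counterpart of the comparison of two candidates in [10, Theorem 3.6]. Unlike that theorem, it needs a separation assumption and has a tolerance $\varepsilon$. The statements about types in (a) and (b) are exact.*

**5. Lower bounds.** We now construct encounters whose optimal maneuvers have prescribed features. The tool is a very fast agent, which acts on the others as a movable strip present for one instant.

**5.1. Fast agents as gates.** Fix an encounter of $m$ agents, which we call *slow*.

**DEFINITION 5.1** (Gate). *A gate $g$ consists of a time $t_g\in(0,1)$, a unit normal $\nu_g$, an offset $c_g\in\mathbb R$, and a priority $\mu_g$. Gates with the same time are required to have the same normal.*

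Given finitely many gates $g=1,2,\dots$, consider the problem

$$\begin{aligned}&\text{minimize }\ \sum_{i=1}^m\mu_i\int_0^1|\dot\alpha_i|^2dt+\sum_g\frac{\mu_gd_g^2}{t_g(1-t_g)}\\&\text{subject to }\ |\langle\alpha_i(t_g),\nu_g\rangle-c_g-d_g|\ge1\ \text{ for all }i,g,\end{aligned}\tag{5.1}$$

over conflict-free maneuvers of the slow agents and real numbers $d_g$. Choose unit vectors $e_g\perp\nu_g$, no two of them opposite. For a large number $V$, realize the gate $g$ by an additional agent whose straight-line motion is

$$\ell_g(t)=c_g\nu_g+\big(V(t-t_g)+g\sqrt V\big)e_g .$$

As $V\to\infty$, the endpoints of these motions tend to infinity. Their mutual distances also tend to infinity, uniformly in $t$. For equal times this is due to the term $g\sqrt V$. For distinct times it holds because $(t-t_g)e_g-(t-t_{g'})e_{g'}$ never vanishes.

**PROPOSITION 5.2.** *Every sequence of optimal maneuvers with $V\to\infty$ has a subsequence along which the slow motions converge uniformly and the numbers $\langle y_g(t_g),\nu_g\rangle$ converge, the limit $(\alpha,d)$ being a solution of (5.1). The turning angle of a pair $(i,g)$ tends to $\pi$ or $-\pi$, according to the sign of $\langle\alpha_i(t_g),\nu_g\rangle-c_g-d_g$.*

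*Proof.* Up to an additive constant, $2J_\mu$ equals

$$E=\sum_i\mu_i\int|\dot\alpha_i|^2+\sum_g\mu_g\int|\dot y_g|^2 .$$

Take a solution of (5.1) and a small $\delta>0$. Apply a common piecewise linear time change, with slopes $0$ or $1+O(\delta)$, so that the slow agents rest at $\alpha_i(t_g)$ when $|t-t_g|\le\delta$. Let $y_g$ equal $d_g\nu_g$ on this interval and be linear before and after it. For large $V$ this maneuver is conflict-free. Letting $\delta\to0$, we see that $\limsup_{V}\min E$ is at most the value of (5.1).

For optimal maneuvers, the $\alpha_i$ and $y_g$ are thus bounded in $H^1$, and a subsequence converges weakly and uniformly. There are times at which $\alpha_i-\alpha_g$ is orthogonal to $e_g$, and all such times tend to $t_g$. At these times its component along $\nu_g$ has absolute value at least $1$. This gives the constraint in (5.1) and the assertion on turning angles. The limit is a solution by lower semicontinuity and the inequality $\int|\dot y_g|^2\ge|y_g(t_g)|^2/(t_g(1-t_g))$. $\square$

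**5.2. Optimal maneuvers that are not fundamental.** Gates placed on widely different time scales push a slow agent one step at a time.

**THEOREM 5.3** (Unbounded winding). *For every $n\ge3$ there is an encounter of $n$ agents with equal priorities in which every optimal maneuver gives agents 1 and 2 a turning angle of at least $2\pi\lfloor(n-2)/200\rfloor$.*

*Proof.* Consider the star-shaped octagon with successive vertices

$$(5,0),\ (10,10),\ (0,5),\ (-10,10),\ (-5,0),\ (-10,-10),\ (0,-5),\ (10,-10).$$

Divide each edge into $25$ steps of length $\lambda=1/\sqrt5<1/2$. Let $K=n-2$, and let $Q_0,\dots,Q_K$ be consecutive division points, going around as often as necessary. The unit vectors $\nu_k=(Q_k-Q_{k-1})/\lambda$ satisfy $|\langle Q_k,\nu_k\rangle|\ge\sqrt5$.

Agent 1 goes from $Q_0$ to $Q_K$, and agent 2 starts and ends at the origin. For $1\le k\le K$, take a gate with

$$\text{normal }\nu_k,\qquad t_k=\delta^{K+1-k},\qquad c_k=\langle Q_{k-1},\nu_k\rangle-1+2\lambda ,$$

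and put $t_0=0$. For the moment, drop from (5.1) the constraint between agents 1 and 2. Its solutions are then piecewise linear with breaks at the $t_k$. We show by induction that they satisfy $\alpha_1(t_k)\to Q_k$ and $\alpha_2(t_k)\to0$ as $\delta\to0$.

Assume this for $k-1$. The cost incurred after $t_{k-1}$ is minimal given the positions at that time. Multiply this cost by $t_k$. The part incurred after $t_k$ is nonnegative. From bounded positions at $t_k$ it can be made $O(\delta)$: let both agents rest until time $1/2$, and move the later gates out of the way by bounded amounts. Hence the triples $(\alpha_1(t_k),\alpha_2(t_k),d_k)$ are bounded, and each of their limit points $(p,p',d)$ minimizes $|p-Q_{k-1}|^2+|p'|^2+d^2$ subject to

$$|1-2\lambda+\langle p-Q_{k-1},\nu_k\rangle-d|\ge1,\qquad|\langle p',\nu_k\rangle-c_k-d|\ge1 .$$

Since $\lambda<1/2$, the unique minimizer under the first constraint is $(Q_k,0,-\lambda)$. It also satisfies the second, because $|c_k-\lambda|=|\langle Q_k,\nu_k\rangle-1|>1$. This completes the induction.

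For small $\delta$ these solutions are conflict-free, so they are exactly the solutions of (5.1). Their turning angle is that of the polygon $Q_0\cdots Q_K$ about the origin. Fix such a $\delta$ and apply Proposition 5.2. $\square$

REMARK 2. *For $n\ge202$, enlarge the octagon by the factor $j=\lfloor(n-2)/200\rfloor$ and keep the step length. This gives a full turn in a $5j$-separated encounter, so Theorem 4.3(a) needs a separation at least linear in $n$. The same proof pushes a single slow agent with $a_1=b_1$ through $n-1$ steps along a line, in an arbitrarily well separated encounter. The length bound in Proposition 4.1 is therefore sharp up to its constant.*

**5.3. The number of optimal braids.** We next make a slow agent read $K$ binary digits of its destination by choosing sides at $K$ gates. The idea of creating exponentially many classes of shortest paths with few obstacles is due to Canny and Reif ([3]). Here it is essential that one set of gates serves all the slow agents at once.

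Let $h_k=2^{k-K-3}$, $p_0=0$, and $p_k=p_{k-1}+2h_k$ for $1\le k\le K$, so that $p_K<1/2$. For $\omega\ge0$ set

$$\nu(t)=(-\omega t,1)/\sqrt{1+\omega^2t^2}.$$

Using the normals $\nu(t)$, place one gate with offset $0$ at each time $p_k-h_k$, and four gates with offsets $\pm1,\pm2$ at each time $p_k$. If all $d_g$ vanish, these $5K$ gates require of a planar curve $z$ that

$$|\langle z,\nu\rangle|\ge1\ \text{ at }p_k-h_k,\qquad\langle z,\nu\rangle=0\ \text{ or }\ |\langle z,\nu\rangle|\ge3\ \text{ at }p_k. \tag{5.2}$$

For $\sigma\in\{\pm1\}^K$ put $q_\sigma=2\sum_k\sigma_kh_k$. These $2^K$ numbers are distinct and lie in $(-1/2,1/2)$.

**PROPOSITION 5.4.** *For all sufficiently small $\omega>0$ and every $\sigma$, each minimizer of $\int_0^1|\dot z|^2dt$ subject to (5.2), $z(0)=0$, and $z(1)=(\omega q_\sigma,0)$ has $\sigma_k\langle z,\nu\rangle\ge1$ at time $p_k-h_k$, for every $k$.*

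*Proof.* See Appendix B. $\square$

**THEOREM 5.5** (Number of optimal braids). *Let $n\ge10$ and $L\ge1024\gamma^3n^3$. Let $M$ be the number of elements of $\mathbf B_n$ that are the braid of an optimal maneuver for some $L$-separated encounter and some priorities. Then*

$$2^{\,n\lfloor n/10\rfloor/2}\le M\le2^{6n^2}.$$

*Proof.* By Theorem 4.3(a) and Proposition 2.2(b), these braids have length at most $2n(n-1)$. Proposition 2.2(c) gives the upper bound.

For the lower bound, take $K=\lfloor n/10\rfloor$, the $5K$ gates above with a small $\omega>0$, and $m=n-5K\ge n/2$ slow agents. Choose any $\sigma^1,\dots,\sigma^m\in\{\pm1\}^K$, and let

$$a_i=iS(1,0),\qquad b_i=iS(1,\omega)+(\omega q_{\sigma^i},0).$$

Write $\alpha_i(t)=iS(1,\omega t)+z_i(t)$. The first term is affine and orthogonal to $\nu(t)$. If we set $d=0$ and ignore conflicts among the slow agents, (5.1) therefore splits into $m$ instances of the problem in Proposition 5.4. Their solutions are bounded independently of $S$. Fix $S$ so large that the resulting slow motions are conflict-free and their endpoints are $L$-separated.

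Give all slow agents one priority and all gates another. Let the ratio of the first to the second tend to zero. Comparison with $d=0$ shows that the solutions of (5.1) have $d\to0$ and slow motions bounded in $H^1$. By lower semicontinuity, their uniform limit points solve the problem with $d=0$. Thus, for a small ratio, agent $i$ passes the gate at $p_k-h_k$ on the side $\sigma^i_k$. By Proposition 5.2, the same holds in every optimal $n$-maneuver when $V$ is large, and the encounter is then $L$-separated. One ratio and one $V$ serve all $2^{mK}$ choices of signs.

These encounters have the same starting positions. Their destinations differ by at most $\omega$ and have the same lexicographic order. Equal braids would therefore have nearly equal turning angles. Two different choices of signs, however, give some pair turning angles close to $\pi$ and to $-\pi$. Hence $M\ge2^{mK}$. $\square$

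**6. Conclusions and future directions.** Of the infinitely many types of conflict-free maneuvers, only those of length polynomial in $n$ and $\kappa$ can be optimal. For $Cn^3R$-separated encounters the optimal type is fixed by one choice of side for each pair, and the number of optimal braids is $2^{\Theta(n^2)}$.

Several gaps remain. For equal priorities, the largest possible turning angle lies between the orders $n$ and $n^5\log^3n$. The separation needed in Theorem 4.3(a) lies between the orders $n$ and $n^3$. We do not know whether Theorem 3.5 has a version independent of $\kappa$, or whether the lower bound of Theorem 5.5 holds with equal priorities.

**Appendix A. Proof of Proposition 4.1.**

We reroute one agent by a random displacement. The following estimate bounds the probability that it meets a given other agent.

**LEMMA A.1.** *On a compact interval $I$, let $q:I\to\mathbb R^2$ and $A:I\to(0,\infty)$ be absolutely continuous. Suppose that $\dot q=v+\dot g$ with $v$ constant and $\int_I|\dot g|\le G$, and that $\int_I|\dot A|/A\le2$. Let $\bar A$ be any value of $A$, and let $w$ be uniformly distributed in the unit disk. Then*

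$$\Pr\{|q(t)+A(t)w|<1\text{ for some }t\in I\}\le C(1/\bar A+G/\bar A^2).$$

*Proof.* Put $\epsilon=1/\min A\le e^2/\bar A$. We may assume that $\epsilon\le1$. Let $c=-q/A$, so that

$$\dot c=-v/A-\dot g/A-c\dot A/A .$$

Let $c_1$ be the coordinate of $c$ in the direction of $-v$, or any coordinate if $v=0$. The integral of $\dot c_1$ over $\{|c_1|<3\}$ is at most $6$. Hence the integral of $|v|/A$ over this set is at most $12+\epsilon G$. It follows that the part of the curve $c$ in $\{|c|<3\}$ has length at most $18+2\epsilon G$.

Take a maximal $\epsilon$-separated set of points of the curve in $\{|c|\le2\}$. The open disks of radius $\epsilon/2$ around them are disjoint. If there is more than one, each contains curve length at least $\epsilon/2$. So there are at most $1+36/\epsilon+4G$ points. Every $w$ in the event lies within $2\epsilon$ of one of them, and the probability is at most $C(\epsilon+\epsilon^2G)$. $\square$

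Let $\alpha$ be optimal. Let $s_*$ be the largest number in $(0,1/4]$ such that

$$\Lambda_j(s)\le Y,\qquad sF_j(s)\le Y^2\qquad\text{for all }j\text{ and all }0<s\le s_*. \tag{A.1}$$

It exists because the left-hand sides are continuous and tend to zero with $s$. We shall improve (A.1) at $s_*$. Fix an agent $i$ and a number $0<s\le s_*$. Choose a point $t_j$ in each nonempty window $W_{ij}$, and define

$$\phi(u)=\min(u^{2/3},u^{1/3}),\qquad B(s)=\sum_{j:\ \bar t_j\ge s/4}(s/\bar t_j)^{1/3}.$$

*Choice of the departure time.* There is an $r\in[s/4,s/2]$ such that

$$|\bar t_j-r|\ge2|W_{ij}|\ \text{ for all }j,\qquad\sum_{j:\ \bar t_j>r}\frac1{\phi((\bar t_j-r)/s)}\le CB(s). \tag{A.2}$$

Indeed, $|W_{ij}|\le\bar t_j/Y^2$ by (4.1). The first condition can thus fail only for $\bar t_j\le s$, and it excludes a set of measure at most $4ns/Y^2\le s/16$. Since $1/\phi$ is integrable at $0$, the sum in the second condition has mean at most $CB(s)$ over $[s/4,s/2]$. It exceeds twice this bound on a set of measure at most $s/8$.

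*The competitor.* Let $h$ be the affine function that agrees with $y_i$ at $r$ and $1-r$. On $[r,1-r]$ replace $y_i$ by $h+Aw$, where $w$ is uniform in the unit disk and

$$A(t)=D(s)\,\phi\Big(\frac{\bar t-r}s\Big),\qquad D(s)=\Gamma\Big(B(s)+\sqrt{nY}\,(s/s_*)^{1/3}\Big).$$

The absolute constant $\Gamma$ is chosen below. All other agents keep their motions. A conflict with agent $j$ is the event of Lemma A.1 with $q=\ell_{ij}+h-y_j$, and $G$ may be taken to be the length of $y_j$ on the interval considered. Put

$$A_*=D(s)\,\phi((s_*-r)/s),\qquad A_0=\min(Y,A_*).$$

Since $s_*-r\ge s_*/2$, we have $A_*\ge\Gamma\sqrt{nY}/2$.

*Conflicts at times when $A\le A_0$.* At such a time $\bar t\le s_*$, so $|h|$, $|y_j|$, and $A$ are all at most $Y$. A conflict with $j$ thus requires $t\in W_{ij}$. By (A.2), we then have $\bar t_j>r$, $W_{ij}\subset(r,1-r)$, and $\int_{W_{ij}}|\dot A|/A\le1$. Apply (A.1) and (4.1) with the least value of $\bar t$ on $W_{ij}$, which is at most $s_*$. This gives

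$$\int_{W_{ij}}|\dot y_j|\le4\sqrt{Y^3/L}\le1 .$$

By Lemma A.1, the probability of such a conflict is at most $C/A(t_j)$; this is trivial when $A(t_j)<1$. By (A.2), the sum over $j$ is at most $CB(s)/D(s)\le C/\Gamma$.

*Conflicts at times when $A>A_0$.* For each $m\ge0$, the set $\{2^mA_0\le A\le2^{m+1}A_0\}$ consists of at most two intervals, on which $\int|\dot A|/A\le2$. Since $\phi(\lambda u)\ge\lambda^{1/3}\phi(u)$ for $\lambda\ge1$, this set lies in $\{\bar t\le8^{m+1}s_*\}$. By (A.1), the length of $y_j$ there is at most

$$Y+\big(2\cdot8^{m+1}s_*F_j(s_*)\big)^{1/2}\le C\,2^{3m/2}Y .$$

Summing the bounds of Lemma A.1 over $m$ and $j$, and using $A_0\le Y$, we obtain a probability at most

$$Cn\sum_{m\ge0}\Big(\frac{2^{-m}}{A_0}+\frac{2^{-m/2}Y}{A_0^2}\Big)\le\frac{CnY}{A_0^2}\le C\Big(\frac1\gamma+\frac1{\Gamma^2}\Big).$$

*Conclusion.* Fix $\Gamma$ so large that the total probability of a conflict is less than $1$ for all large $\gamma$. Some $w$ then gives a conflict-free maneuver. Only agent $i$ has been moved, so its priority cancels in the comparison of energies. The function $A$ vanishes at $r$ and $1-r$, and $\int_0^\infty\phi'^2=5/3$. Optimality therefore gives

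$$F_i(s)\le F_i(r)\le\int_r^{1-r}\big(|\dot h|^2+\dot A^2\big)dt\le2\Lambda_i(s)^2+4D(s)^2/s. \tag{A.3}$$

Let $s_k=2^{-k}s_*$. Each $j$ contributes a bounded geometric series to $\sum_kB(s_k)$, so

$$\sum_kD(s_k)\le C\Gamma(n+\sqrt{nY})\le C\Gamma Y/\sqrt\gamma .$$

For a sufficiently large absolute $\gamma$, Lemma 3.1 and (A.3) now yield, for every $i$,

$$\Lambda_i(2s_*)\le Y/4,\qquad s_*F_i(s_*)\le Y^2/2 .$$

By continuity and the maximality of $s_*$, we must have $s_*=1/4$. The first inequality is then the required length bound. The second extends $sF_i(s)\le Y^2$ to $1/4\le s\le1/2$. $\square$

**Appendix B. Proof of Proposition 5.4.**

Let $\eta_\sigma$ be the piecewise linear function that vanishes at $p_0,\dots,p_K,1$ and equals $\sigma_k$ at $p_k-h_k$. For every $\sigma$,

$$\int_0^1\dot\eta_\sigma^2\,dt=E_0\triangleq\sum_k2/h_k .$$

Consider first $\omega=0$. The minimizers are then exactly the curves $(0,\eta_\sigma)$. To see this, suppose that the second coordinate of a feasible curve is nonzero at some $p_k$, and take the first such $k$. The cost is at least $\sum_{l<k}2/h_l+9/(2h_k)$. This exceeds $E_0$, because $\sum_{l\ge k}2/h_l<4/h_k$.

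Now let $\omega>0$, with boundary values $z(0)=0$ and $z(1)=(\omega q,0)$. Say that $z$ has *pattern* $\sigma$ if $\langle z,\nu\rangle=0$ at every $p_k$ and $\sigma_k\langle z,\nu\rangle\ge1$ at every $p_k-h_k$. Write such a curve as $z=(\omega u,\eta_\sigma+\zeta)$.

At each of the $2K$ gate times $t$, put $\lambda_t=\dot\eta_\sigma(t^-)-\dot\eta_\sigma(t^+)$. Since $\dot\eta_\sigma=0$ near $1$,

$$\int_0^1\dot\eta_\sigma\dot f\,dt=\sum_t\lambda_tf(t)\qquad\text{whenever }f(0)=0. \tag{B.1}$$

Define

$$\zeta^*(t)=\omega^2t\,u(t)+\eta_\sigma(t)\big(\sqrt{1+\omega^2t^2}-1\big).$$

The pattern conditions say that $\zeta=\zeta^*$ at $p_k$, and that $\sigma_k(\zeta-\zeta^*)\ge0$ at $p_k-h_k$, where $\lambda_t=2\sigma_k/h_k$. Hence

$$\int|\dot z|^2\ge E_0+\omega^2\int\dot u^2+2\sum_t\lambda_t\zeta^*(t)+\int\dot\zeta^2, \tag{B.2}$$

with equality if $\zeta=\zeta^*$ at all gate times.

Put $g_\sigma=t\dot\eta_\sigma-\eta_\sigma$. By (B.1) and integration by parts,

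$$\sum_t\lambda_t\,t\,u(t)=\int\dot u\,g_\sigma,\qquad\int g_\sigma=-2\int\eta_\sigma=-q_\sigma .$$

The right-hand side of (B.2) therefore equals $E(\omega)+\omega^2\int(\dot u+g_\sigma)^2+\int\dot\zeta^2$, where

$$E(\omega)=E_0+2\sum_t\lambda_t\eta_\sigma(t)\big(\sqrt{1+\omega^2t^2}-1\big)-\omega^2\int g_\sigma^2 .$$

Neither $\lambda_t\eta_\sigma(t)$ nor $g_\sigma^2$ depends on $\sigma$, so $E(\omega)$ is the same for all patterns. By the Cauchy–Schwarz inequality, every curve with pattern $\sigma$ satisfies

$$\int|\dot z|^2\ge E(\omega)+\omega^2(q-q_\sigma)^2. \tag{B.3}$$

Suppose now that $q=q_\sigma$. Take $\dot u=-g_\sigma$, and let $\zeta$ be the piecewise linear function that equals $\zeta^*$ at the gate times and vanishes at $0$ and $1$. This gives a feasible curve of cost $E(\omega)+O(\omega^4)$.

In particular, the minimal cost is at most $E_0+o(1)$ as $\omega\to0$. The minimizers are thus bounded in $H^1$, and their uniform limit points are minimizers for $\omega=0$. For small $\omega$ this rules out $|\langle z,\nu\rangle|\ge3$ at the times $p_k$, so every minimizer has some pattern $\sigma'$. By (B.3), $(q_\sigma-q_{\sigma'})^2=O(\omega^2)$. The finitely many numbers $q_{\sigma'}$ are distinct, so $\sigma'=\sigma$ when $\omega$ is small. $\square$
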